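# Tensor Networks in Two Dimensions Can Require Exponentially Many Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projected entangled-pair state (PEPS) of fixed bond dimension on $n$ qudits has $O(n)$ parameters, and is therefore regarded as a short description of a quantum state. Recent guarantees for PEPS tomography assume bounded tensor factors and treat this assumption as harmless. We ask how large the factors have to be, and how many digits they need. For all physical and bond dimensions $d,T\ge2$, we construct a PEPS such that every PEPS of bond dimension $T$ within a fixed constant trace distance has an entry with $2^{\Omega(n)}$ significant bits. This holds in every gauge, even if floating-point exponents are free. The product of the factor norms must also be doubly exponential in $n$. The state itself is prepared by a circuit of constant depth, and $O(\log n)$ bits per entry suffice at bond dimension $T+1$. We prove an upper bound of $2^{O(n\log n)}$ bits for all PEPSs, and a matching bound of $2^{O(n)}$ on strips of fixed width. The lower bounds extend to projected entangled-pair operators (PEPOs). In particular, tomography that outputs factors of the true bond dimension takes exponential time unconditionally.

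**Keywords:** quantum state tomography, PEPS, PEPO, bit complexity, condition number, rigidity.

## 1 Introduction

Quantum state tomography needs exponentially many state copies unless the state has structure. Qin and Zhu [1] study PEPSs and PEPOs on a $q\times p$ lattice with $n=qp$ sites, and give polynomial sample bounds for least squares over networks of the true bond dimension. Since these networks lack the canonical form of matrix product states (MPSs), their analysis bounds the norm of each factor. They regard this bound as a technical device. For an MPS it is one: the canonical factors are isometries, and rounding them to $O(\log(n/\epsilon))$ bits changes the state by at most $\epsilon$. Does a PEPS likewise have a nearby representation whose factors can be written down?

Loops are known to make sets of tensor network states non-closed [2, 3], so factors can diverge as the error tends to zero. Norm regularization has been proposed as a remedy [3]. The closest quantitative work that we know is by Christandl, Gesmundo, Stilck França and Werner [4]. They exhibit polynomial ill-conditioning at inverse-polynomial accuracy, and note that the known boundary states have approximation degree at most linear in $n$. Zhang and Solomonik [5] bound the sensitivity of a given representation, and the minimal canonical form [6] minimizes norms over gauges. For the different problem of tensor scaling, Franks and Reichenbach [7] prove doubly exponential lower bounds at exponentially small error. None of these results excludes a short representation somewhere in a ball of constant radius around each PEPS.

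**Our contribution.** We show that such a representation need not exist.

**Theorem 1** (informal version of Theorems 5 and 6). *Fix $d,T\ge2$. On every lattice with sufficiently long sides, some constant-depth circuit prepares a PEPS of bond dimension $T$ with the following property. Every PEPS of bond dimension $T$ within a fixed constant distance has an entry with $2^{\Omega(n)}$ significant bits and, when the state is normalized, a factor of norm $2^{2^{\Omega(n)}}$. The same holds for PEPOs of bond dimension $T^2$.*

**Theorem 2** (informal version of Theorem 7). *Every PEPS can be approximated to error $\epsilon$, at its own bond dimension, with $2^{O(n\log n)}\log(1/\epsilon)$ bits. On strips of fixed width, $2^{O(n)}\log(1/\epsilon)$ bits suffice.*

The proof borrows repeated squaring and projective arithmetic from the exponential storage bound for order types [8]. It transfers operators from a bond to the physical spaces as in the fundamental theorem for injective PEPSs [9], and reaches small $d$ by fine-graining, as in [3]. The main difficulty is that every entry of the approximating network is free. A tiny change to a zero entry, multiplied by a huge entry elsewhere, could undo any intended equation. We construct states that force an exact block structure on data extracted from every nearby network, with constants independent of its conditioning.

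### 1.1 Notation

We write $[k]=\{1,\dots,k\}$ and $\mathrm i=\sqrt{-1}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_1$ denote the Frobenius and trace norms. For nonzero vectors,
$$\operatorname{dist}(u,u')=\big\|uu^\dagger/\|u\|^2-u'u'^\dagger/\|u'\|^2\big\|_1=2\min_{\lambda\in\mathbb C}\|\lambda u-u'\|/\|u'\|.$$
Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $d$ and $T$.

## 2 Preliminaries of Tensor Network Representations

### 2.1 Tensor networks in two dimensions

A PEPS $u=[U]\in(\mathbb C^d)^{\otimes n}$ of bond dimension $T$ is the contraction of one complex factor $U_{ab}$ per site of the open $q\times p$ lattice. Every bond has dimension $T$; smaller bonds are padded with zeros. A PEPO $\rho=[X]$ is an operator whose vectorization is a PEPS of physical dimension $d^2$.

We measure a representation in two ways. Its *condition number* is
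$$\kappa(U)=\prod_{a,b}\|U_{ab}\|_F\Big/\|[U]\|.$$
A real number has *length* at most $b$ if it equals $2^er/s$ for integers $e,r,s$ with $|r|,|s|\le2^b$. The exponent $e$ is unrestricted, so this covers fixed point, floating point and fractions. Let $b(U)$ be the least integer $b\ge1$ that bounds the lengths of the real and imaginary parts of all entries, or $\infty$ if there is none.

**Lemma 1** (Rounding). *If $[U]\ne0$ and $0<\epsilon<1$, there are factors $U'$ of the same shape with $\operatorname{dist}([U'],[U])\le\epsilon$ and $b(U')\le\log_2(n\kappa(U)/\epsilon)+O(1)$.*

*Proof.* Scale each factor to Frobenius norm one, so that $\|[U]\|=1/\kappa(U)$. Round real and imaginary parts toward zero to multiples of $2^{-b}$. The Frobenius norm is submultiplicative under contraction, so replacing the factors one at a time changes the state by at most $n\sqrt{2dT^4}\,2^{-b}$. ∎

### 2.2 Frame programs

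We first describe the constraints that our states will impose. Use six labels $o,0,\infty,1,\alpha,\beta$.

**Definition 1.** A *program* of length $N$ consists of invertible $2\times2$ matrices of two kinds: *frames* $G_{i,x}$, for $0\le i\le N$ and each label $x$, and *moves* $A_{i,m}$, for $i\in[N]$ and $m\in[5]$. An *$\eta$-realization* consists of invertible $2\times2$ matrices $\hat G_{i,x}$ and $2\times2$ matrices $\hat A_{i,m}$ such that
$$\hat G_{i,x'}^{-1}\hat A_{i,m}\hat G_{i-1,x}\ \approx_\eta\ G_{i,x'}^{-1}A_{i,m}G_{i-1,x}\qquad\text{for all }i,m,x,x'. \tag{1}$$
Here $\hat M\approx_\eta M$ means that $\|\lambda\hat M-M\|_F\le\eta\|M\|_F$ for some $\lambda\in\mathbb C$.

Let $w_x$ be the first column of $\hat G_{i,x}$. When the denominator is nonzero, define the cross-ratios
$$r_i(x,x')=\frac{\det(w_0,w_{x'})\det(w_\infty,w_x)}{\det(w_\infty,w_{x'})\det(w_0,w_x)},\qquad Z_i=r_i(1,\beta).$$
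Constraints of constant accuracy can determine $Z_i$ to exponentially many digits.

**Theorem 3** (A rigid program). *For every $J\ge2$ there are $\eta_J,C_J>0$ with the following property. For every $N\ge J+2$, there is a program of length $N$ all of whose $\eta_J$-realizations satisfy*
$$\big|Z_{N-J}-e^{2\pi\mathrm i/2^J}\big|\le C_J\,2^{-2^{N-J-1}}.$$

The proof is in Appendix A. The next theorem, proved in Appendix B, turns any program into a state. Its constants do not depend on the program.

**Theorem 4** (Stable embedding of programs). *Fix $d,T\ge2$. There are constants $q_0,c,C,\epsilon_1,K,\Delta$, and for each $0<\epsilon\le\epsilon_1$ a finite set $\mathcal P_\epsilon\subset\mathbb Z[\mathrm i][y_1,\dots,y_K,z]$ of polynomials of degree at most $\Delta$ in $z$, with the following property. For all $q,p\ge q_0$ there is $N\ge cn$ such that every program of length $N$ has an associated unit PEPS $u^\star$ of bond dimension $T$ satisfying:*

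*(a) A nearest-neighbor circuit of depth $O(1)$ prepares $u^\star$. For every $0<\epsilon<1$, some $U$ of bond dimension $T+1$ has $\operatorname{dist}([U],u^\star)\le\epsilon$ and $b(U)=O(\log(n/\epsilon))$.*

*(b) Suppose $U$ has bond dimension $T$ and $\operatorname{dist}([U],u^\star)\le\epsilon\le\epsilon_1$. Then the program has a $C\epsilon$-realization in which each defined $Z_i$ is a root of a nonzero polynomial $P(y,\cdot)$. Here $P\in\mathcal P_\epsilon$, and each coordinate of $y$ is the real or imaginary part of an entry of $U$.*

*(c) Part (b) also holds for the target $u^\star\otimes\overline{u^\star}$, with physical dimension $d^2$ and bond dimension $T^2$.*

## 3 Size of the Factors for Stable Recovery

**Theorem 5** (Lower bound for PEPSs). *For all $d,T\ge2$ there are $q_0,c,\epsilon_0>0$ such that the following holds for all $q,p\ge q_0$. There is a unit PEPS $u^\star$ of bond dimension $T$, satisfying Theorem 4(a), such that every $U$ of bond dimension $T$ with $\operatorname{dist}([U],u^\star)\le\epsilon_0$ obeys*
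$$b(U)\ge2^{cn}\qquad\text{and}\qquad\kappa(U)\ge2^{2^{cn}}.$$

**Theorem 6** (Lower bound for PEPOs). *The constants can be chosen so that, for the same state, every PEPO $[X]$ of bond dimension $T^2$ with $\|[X]-u^\star u^{\star\dagger}\|_F\le\epsilon_0$ obeys $b(X)\ge2^{cn}$ and $\kappa(X)\ge2^{2^{cn}}$.*

*Proof of Theorems 5 and 6.* Choose $J$ with $2^{J-2}>\Delta$. Then $\zeta=e^{2\pi\mathrm i/2^J}$ has degree greater than $\Delta$ over $\mathbb Q(\mathrm i)$. Embed the program of Theorem 3, and put $\epsilon=\min\{\epsilon_1,\eta_J/C\}$.

Suppose $\operatorname{dist}([U],u^\star)\le\epsilon$. Theorem 4(b), Theorem 3 and the Liouville inequality of Lemma 4 (Appendix D) give
$$2^{-O(b(U))}\le|Z_{N-J}-\zeta|\le C_J\,2^{-2^{N-J-1}}.$$
Since $N\ge cn$, this gives $b(U)\ge2^{c'n}$ once $q_0$ is large.

If $\operatorname{dist}([U],u^\star)\le\epsilon/2$, apply this conclusion to the rounding of $U$ at accuracy $\epsilon/2$. Lemma 1 gives $\log_2\kappa(U)\ge2^{c'n}-\log_2n-O(1)$. For PEPOs use part (c) in place of (b). Take $\epsilon_0=\epsilon/4$ and decrease $c$. ∎

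**Theorem 7** (Upper bound). *Let $u^\star$ be any nonzero PEPS of bond dimension $T$, and let $0<\epsilon\le1/2$. There is $U$ of bond dimension $T$ with $\operatorname{dist}([U],u^\star)\le\epsilon$ and*
$$b(U)+\log\kappa(U)\le2^{O(n\log n)}\log(1/\epsilon).$$
*For fixed $q$, the bound improves to $2^{O(n)}\log(1/\epsilon)$.*

The proof is in Appendix C. On strips of fixed width $q\ge q_0$, the worst-case length at accuracy $\epsilon_0$ is therefore $2^{\Theta(n)}$.

**Discussion.** Consider an estimator that searches over unit PEPSs of bond dimension $T$ with $\|U_{ab}\|_F\le H$. Unless $H\ge2^{2^{cn}/n}$, its error on $u^\star$ exceeds $\epsilon_0$, even with infinitely many copies. This does not contradict the sample bounds of [1], which do not involve $H$. It shows that any practical choice of $H$ loses some PEPSs altogether.

Any algorithm that prints accurate factors of bond dimension $T$ in one of the formats of Section 2.1 needs time $2^{\Omega(n)}$. This applies to tomography, variational optimization and compression alike. By contrast, qubit states prepared by constant-depth lattice circuits can be learned in polynomial time when the output is a circuit [10].

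## 4 Conclusion

A PEPS with linearly many parameters can need exponentially many bits, even when only a constant-accuracy approximation is requested. Our lower bound concerns the original bond dimension, and the constant $\epsilon_0$ is small and not optimized. We do not know whether every PEPS has a polynomial-length approximation at a moderately larger bond dimension. On square lattices, a factor $\log n$ also remains between the exponents in Theorems 5 and 7.

## Appendix A. Proof of Theorem 3

Put $s=N-J-1$. All unspecified frames and moves are $I$; in particular, $G_{i,o}=I$. We may assume $\hat G_{i,o}=I$, by replacing $\hat G_{i,x}$ with $\hat G_{i,o}^{-1}\hat G_{i,x}$ and $\hat A_{i,m}$ with $\hat G_{i,o}^{-1}\hat A_{i,m}\hat G_{i-1,o}$. This preserves (1) and the cross-ratios.

We call an instance of (1) the test $x\to x'$ of move $m$. The letter $E$ denotes varying matrices of the form $I+O(\eta)$, and $\propto$ denotes equality up to a nonzero scalar. Let $\theta(M)=|\det M|/\|M\|^2$, the ratio of the two singular values.

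**Repeated squaring.** Let $\tau_i=8^{-2^i}$. For $i\le s$ set
$$G_{i,\alpha}=\operatorname{diag}(1,\sqrt{\tau_i}),\qquad G_{i,\beta}=\operatorname{diag}(1,\tau_i),\qquad A_{i,1}=I,\qquad A_{i,2}=\operatorname{diag}(1,\tau_{i-1}).$$
The tests $o\to o$ and $\beta\to\alpha$ of move 1 have right side $I$. They give $\hat A_{i,1}\propto E$ and $\hat G_{i,\alpha}\propto E\hat G_{i-1,\beta}E$. Likewise, the tests $o\to\alpha$ and $\beta\to\beta$ of move 2 give $\hat A_{i,2}\propto\hat G_{i,\alpha}E$ and $\hat G_{i,\beta}\propto\hat A_{i,2}\hat G_{i-1,\beta}E$. Hence
$$\hat G_{i,\beta}\propto E\,\hat G_{i-1,\beta}\,E\,\hat G_{i-1,\beta}\,E. \tag{2}$$

The test $\beta\to o$ of move 1 lets us scale $\hat G_{i-1,\beta}$ to $\operatorname{diag}(1,\tau_{i-1})+O(\eta)$. The constants here are absolute, so errors do not accumulate. The right side of (2) is then $\operatorname{diag}(1,\tau_i)+O(\eta)$, and its determinant is $(1+O(\eta))(\det\hat G_{i-1,\beta})^2$.

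For small $\eta$ we thus have $\theta(\hat G_{0,\beta})\le1/4$ and $\theta(\hat G_{i,\beta})\le2\theta(\hat G_{i-1,\beta})^2$. Consequently
$$\theta(\hat G_{s,\beta})\le\vartheta:=2^{-2^s},\qquad\hat G_{s,\beta}\propto\operatorname{diag}(1,\tau_s)+O(\eta). \tag{3}$$

**Forcing a root of unity.** From now on constants may depend on $J$. Put
$$\zeta_j=e^{2\pi\mathrm i2^{j-J}},\qquad G(z)=\begin{pmatrix}1&0\\z&\tau_s\end{pmatrix},\qquad G(\infty)=\begin{pmatrix}0&\tau_s\\1&0\end{pmatrix}.$$
For $i=s+1+j$ with $0\le j\le J$, give the labels $0,\infty,1,\alpha,\beta$ the frames $G(0),G(\infty),G(1),G(\zeta_{j-1}),G(\zeta_j)$. We show by induction that, for these labels,
$$\hat G_{i,x}\propto G_{i,x}+O(\eta),\qquad\theta(\hat G_{i,x})=O(\vartheta). \tag{4}$$

For $j=0$, use the five moves $G_{i,x}\operatorname{diag}(1,\tau_s)^{-1}$. They and their inverses are bounded. The tests $o\to o$ and $\beta\to x$, together with (3), give (4).

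For $j\ge1$, use the moves $I$ and $\operatorname{diag}(1,\zeta_{j-1})$. The test $o\to o$ gives $\hat A_{i,m}\propto A_{i,m}+O(\eta)$. Consider the tests
$$(0,\infty,1,\beta)\to(0,\infty,1,\alpha)\ \text{ of move 1},\qquad(0,\infty,1,\beta)\to(0,\infty,\alpha,\beta)\ \text{ of move 2},$$
read coordinatewise. Each has a diagonal unitary $Q$ as its right side, so
$$\hat A_{i,m}\hat G_{i-1,x}\propto\hat G_{i,x'}(Q+O(\eta)).$$
This proves (4). It also shows that the first columns of $\hat A_{i,m}\hat G_{i-1,x}$ and $\hat G_{i,x'}$ span lines at angle $O(\vartheta)$. Indeed, after scaling, both columns have norm bounded below, and their determinant is $O(|\det\hat G_{i,x'}|)=O(\vartheta)$.

With the scaling (4), all determinants in $r_i(x,x')$ for $x,x'\in\{1,\alpha,\beta\}$ have modulus $1+O(\eta)$. Cross-ratios are invariant under invertible linear maps. The two moves therefore give $r_i(1,\alpha)=Z_{i-1}+O(\vartheta)$ and $r_i(\alpha,\beta)=Z_{i-1}+O(\vartheta)$. Multiplying,
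$$Z_i=Z_{i-1}^2+O(\vartheta).$$

At $i=N$ the frames labeled $1$ and $\beta$ coincide. The tests $1\to1$ and $1\to\beta$ of move 1 then give $Z_N=1+O(\vartheta)$. Hence $Z_{s+1}^{2^J}=1+O(\vartheta)$, while $Z_{s+1}=\zeta_0+O(\eta)$ by (4). Since $\zeta_0$ is a simple root of $z^{2^J}-1$, we obtain $Z_{s+1}=\zeta_0+O(\vartheta)$ when $\eta$ is small in terms of $J$. ∎

## Appendix B. Proof of Theorem 4

### B.1 A ladder in the coarse lattice

Partition the rows and columns into intervals with lengths in $[L,2L)$, where the constant $L$ is fixed in B.3. The resulting rectangles form a coarse $q'\times p'$ grid. A coarse edge $e$ has a space $E_e$, the tensor product of its bonds. Put
$$H_v=\bigotimes_{e\ni v}E_e,\qquad\Omega=\bigotimes_e\sum_j|jj\rangle.$$

We place a ladder in this grid. Its rails run along the rows $4\ell+1$ and $4\ell+3$, for $\ell=0,1,\dots$. Consecutive pairs of rows are joined by two nested U-turns, alternately in columns $p'-2,p'$ and in columns $3,1$. Put a rung of length two in each odd column between $5$ and $p'-4$, and trim the rails beyond the first and last rungs. The ladder is an induced subgraph with $N+2=\Omega(n)$ rungs.

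Call the rails the *label rail* and the *frame rail*. Rung $i\in\{0,\dots,N+1\}$ meets them at $t_i$ and $t_i'$, respectively. All other ladder vertices have two ladder edges and are called *relays*. Every ladder edge has a relay as an endpoint. Cutting each rail once between consecutive rungs divides the ladder into *cells*, which are trees of bounded size.

Write each $E_e$ as the product of an *active* space and an *idle* space $I_e$. With $D=T^3$, the active dimension is $D$ on rails, $D^3$ on rungs, and $1$ off the ladder. Each active basis vector spans a *block*, except that on the frame rail the first two basis vectors together span one block. Blocks of $E_e$ are products of an active block and an idle basis vector. Blocks of tensor products are products of blocks. A matrix is *graded* if it commutes with all block projectors.

The *port* $\mathcal K_i=\mathbb C^D\otimes\mathbb C^D$ is the active space of the two rail edges between cells $i$ and $i+1$. Identify the six labels with six elements of $[D]$, and put $G_{i,x}=I$ for the other elements. Define graded matrices
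$$\tilde G_{i,x}=G_{i,x}\oplus I_{D-2},\qquad\mathbf G_i=\sum_x|x\rangle\langle x|\otimes\tilde G_{i,x}.$$
The outer ports $\mathcal K_{-1}$ and $\mathcal K_{N+1}$ are $\mathbb C$, with $\mathbf G=1$.

### B.2 The target state

We specify covectors on the active space of each ladder vertex, called *probes*. At $t_i$ and $t_i'$, write a covector as a rung covector times a matrix from the incoming rail to the outgoing rail. Assign distinct rung basis vectors to the pairs $(x,x')\in[D]^2$ and to the moves $m\in[5]$.

| | at $t_i$ | at $t_i'$ |
|---|---|---|
| free probes, from $(x,j)$ to $(x',j')$ | $\langle(x,x')\rvert\otimes\lvert x'\rangle\langle x\rvert$ | $\langle(x,x')\rvert\otimes\tilde G_{i,x'}\lvert j'\rangle\langle j\rvert\tilde G_{i-1,x}^{-1}$ |
| move probes | $\langle m\rvert\otimes\lvert x'\rangle\langle x\rvert\,/\,\lVert G_{i,x'}^{-1}A_{i,m}G_{i-1,x}\rVert_F$ | $\langle m\rvert\otimes(A_{i,m}\oplus0)$ |

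Here $x,x',j,j'\in[D]$. The two end cells have only free probes, with the missing indices omitted. A relay has one probe $\omega_B=\sum_{j\in B}\langle jj|$ for each active block $B$ of its ladder edges. Their sum $\omega$ is a plain wire. Every probe is supported on a single block. Let $h_v^0=\sum_ff^\dagger f$, summed over the probes at $v$.

Fix cell $i$, and let $h=(h_v)$ be positive semidefinite matrices on its active spaces. Contract the maps $h_v^{1/2}$ along the internal edges, attaching $\mathbf G_{i-1}$ to the incoming port and $\mathbf G_i^{-1}$ to the outgoing port. This gives a map $V(h)$ from $\mathcal K_{i-1}\otimes\mathcal K_i$ to the active spaces of the cell.

The matrix $\Gamma(h)=V(h)^\dagger V(h)$ is multilinear and monotone in the $h_v$, and it is graded when they are. In $\Gamma(h^0)$, the free probes contribute $I$ and each move contributes an orthogonal projector. Thus
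$$I\preceq\Gamma(h^0)\preceq6I.$$
Starting from $h^0$, we enlarge $h$ in two stages.

**Filling the local spaces.** Add to $h_{t_i}$ and $h_{t_i'}$ a positive multiple of $I$, small enough that $\operatorname{tr}\Gamma$ grows by at most $1/8$. Then visit every vertex of the cell, beginning with $t_i$ and $t_i'$. On visiting $v$, define $\sigma_v$ by
$$\operatorname{tr}(\sigma_vX)=\operatorname{tr}\Gamma(\text{the current }h\text{, with }X\text{ in place of }h_v).$$

The matrix $\sigma_v$ is graded, because the other $h_w$ and the port matrices are graded. It is also positive definite. To see this, note that an unvisited relay has $h_w^0\succeq\omega^\dagger\omega/D^3$, every other $h_w$ is positive definite, and the port matrices are invertible. Replacing these by wires and identities bounds $\operatorname{tr}(\sigma_vX)$ below by a positive multiple of $\operatorname{tr}X$ for $X\succeq0$, since the cell is a tree.

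Add $\delta\sigma_v^{-1}$ to $h_v$. This increases $\operatorname{tr}\Gamma$ by exactly $\delta$ times the active dimension of $v$. We can therefore choose $\delta>0$, depending only on $T$, so that after all visits $\|\Gamma(h)-\Gamma(h^0)\|\le1/4$.

**Making the cell an isometry.** The free probes $f_\mu$ at $t_i'$ are indexed by the basis vectors $\mu$ of $\mathcal K_{i-1}\otimes\mathcal K_i$. For a graded Hermitian matrix $\Theta$, put $h[\Theta]=\sum_{\mu,\nu}\Theta_{\mu\nu}f_\mu^\dagger f_\nu$, which is graded. Let $\mathcal L(\Theta)$ be $\Gamma(h)$ with $h[\Theta]$ in place of $h_{t_i'}$.

If the other vertices carried $h^0$, then $\mathcal L$ would be the identity. By monotonicity, $\mathcal L-\mathrm{id}$ is a positive map. Since $h[I]\preceq h_{t_i'}$, we also have $(\mathcal L-\mathrm{id})(I)\preceq\Gamma(h)-\Gamma(h^0)$. Hence $\|\mathcal L-\mathrm{id}\|\le1/4$.

Solve $\mathcal L(\Theta)=14I-\Gamma(h)$. The right side lies between $7I$ and $13I$, so $\|\Theta\|\le52/3$ and $\Theta\succeq(7-13/3)I$. Add $h[\Theta]\succeq0$ to $h_{t_i'}$. Now $\Gamma(h)=14I$, so $V_i=V(h)/\sqrt{14}$ is an isometry.

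Let $g_v=h_v^{1/2}\otimes I_{\rm idle}$ on the ladder and $g_v=I$ elsewhere. Define $\psi$ to be $(\bigotimes_vg_v)\Omega$, normalized. The port matrices cancel between cells, so
$$\psi=\Big(\bigotimes_iV_i\Big)(\text{maximally entangled pairs on the ports})\ \otimes\ (\text{maximally entangled idle pairs}). \tag{5}$$

For each coarse edge, name its ends $v,w$ as follows.

- On the ladder, $w$ is a relay. If both ends lie in one cell, $w$ is the end visited later. Put $\xi=\omega h_w^{-1/2}$.
- Off the ladder, $w$ is a vertex outside the ladder, which exists because the ladder is induced. Put $\xi=1$.

In both cases $\xi$ is a covector on the active space of $w$. It has norm $O(1)$, since each probe satisfies $f^\dagger f\preceq h_w$.

**Lemma 2.** *For every vertex $v$ and operator $a$ on $H_v$, we have $\|a_v\psi\|\ge c\|a\|$. For every edge with ends named as above, also $\|a_v\xi_w\psi\|\ge c\|a\|$.*

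*Proof.* The idle factors of $v$ are maximally mixed and independent of the active one. We may therefore assume that $v$ is on the ladder and that $a$ acts on its active space. For an edge off the ladder, the second claim is the first.

Consider a ladder edge. To compute $\|a_v\xi_w\psi\|^2$, replace $h_v$ by $X=h_v^{1/2}a^\dagger ah_v^{1/2}$ and $h_w$ by $\omega^\dagger\omega$. The other ladder neighbor of $w$ carries a graded matrix, so the terms $\omega_B^\dagger\omega_{B'}$ with $B\ne B'$ contribute nothing. We may thus use $h_w^0$ in place of $\omega^\dagger\omega$.

Unchanged cells have $\Gamma=14I$. If $w$ lies in a different cell from $v$, that cell still has $\Gamma\succeq I$. So the squared norm is at least a constant times $\operatorname{tr}\Gamma$ for the cell of $v$. In that cell, every other matrix dominates its value at the time when $v$ was visited. Therefore
$$\operatorname{tr}\Gamma\ge\operatorname{tr}(\sigma_vX)\ge\delta\|a\|_F^2,$$
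where the last step uses $h_v\succeq\delta\sigma_v^{-1}$. The first claim follows in the same way, leaving $w$ unchanged. ∎

### B.3 Realization on the original lattice, and part (a)

Let $M$ bound the product of the dimensions of all legs of any $V_i$. Choose $k\ge9$ with $(T+1)^k\ge MT^k$. Call the middle $k$ bonds of each coarse edge *central*, and take the active bonds among them. Each boundary bond of a rectangle receives a physical register of $r=\lceil\log_2T\rceil$ qudits, which stores its value in binary. This encodes $H_v$ in the qudits of $v$.

A noncentral bond runs straight into the rectangle for $2r$ sites and is copied into its register. Vertical bonds write on the black sites of a checkerboard and horizontal bonds on the white sites, so the registers are disjoint.

The central bonds continue to the interior. There we must implement one tensor with boundedly many legs. Any such tensor is the contraction of a bounded network: a Boolean circuit computes the indicator of each index tuple, and each indicator is contracted with the vector $(1,\text{the corresponding entry})$. This uses tensors with at most three legs, none larger than a bond. A lattice site can serve as such a tensor, a wire or a crossing. Hence the network fits, with fixed register positions, once $L$ is a sufficiently large constant. Unused qudits are in a fixed basis state. Thus the encoding $u^\star$ of $\psi$ is a PEPS of bond dimension $T$.

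By (5), we prepare $u^\star$ by creating the pairs and then applying a unitary extension of each $V_i$. Each operation acts on a bounded connected region and overlaps boundedly many others. The circuit has constant depth.

At bond dimension $T+1$, place $V_i$ at one vertex of its cell and route its legs along the ladder. By the choice of $k$, the central bonds can carry these legs as well as their idle data. The same construction then uses only the entries $0$, $1$ and those of the isometries $V_i$. Rounding the latter to $b$ bits changes (5) by at most $(1+O(2^{-b}))^n-1$. This proves (a).

### B.4 Proof of parts (b) and (c)

Let $\operatorname{dist}([U],u^\star)\le\epsilon$, with $\epsilon$ small. Project $[U]$ onto the encoded spaces and rescale it. We obtain
$$\phi=\lambda\Big(\bigotimes_v\gamma_v\Big)\Omega,\qquad\|\phi-\psi\|\le\epsilon.$$
Each $\gamma_v$ is a square matrix whose entries are integer polynomials in the entries of $U$ inside rectangle $v$. Lemma 2 gives $a_v\phi\ne0$ for all $a\ne0$, so $\gamma_v$ is invertible. We never use a bound on $\gamma_v$ or its inverse.

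**Step 1: an inequality at each edge.** Let $e$ have ends $v,w$, named as above. Write $H_w$ as the product of its active space, $I_e$, and the remaining idle space $I'$. For an operator $a'$ on $H_w$, put
$$\Lambda a'=(\xi\otimes I\otimes\langle1|)\,a'\,(I\otimes I\otimes|1\rangle).$$
This matrix has exactly $(\dim E_e)^2$ entries, because the active dimension of $w$ is the square of that of $e$.

Let $F$ apply $\xi$ at $w$, and apply $\langle1|$ to $I'$ and to its entangled partners. Then $F$ does not act on $v$, and $\|F\|=O(1)$. Moreover $\|Fa'_w\psi\|\le\|\Lambda a'\|$, while Lemma 2 gives $\|a_vF\psi\|\ge c\|a\|$. These facts bound $\|a\|$, and the first part of Lemma 2 at $w$ then bounds $\|a'\|$:
$$\|a\|+\|a'\|\le C\big(\|(a_v-a'_w)\psi\|+\|\Lambda a'\|\big). \tag{6}$$
Round the coefficients of $\Lambda$ to a sufficiently fine fixed grid in $\mathbb Q(\mathrm i)$. With a larger $C$, inequality (6) holds for the rounded $\Lambda$ and with $\phi$ in place of $\psi$. We use that version.

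**Step 2: a gauge that respects the blocks.** For an operator $Y$ on $E_e$, put
$$a(Y)=\gamma_vY\gamma_v^{-1},\qquad a'(Y)=\gamma_wY^\top\gamma_w^{-1}.$$
These operators act identically on $\phi$. By (6), the map $Y\mapsto\Lambda a'(Y)$ is injective, hence bijective by the dimension count.

Let $\Pi_1,\Pi_2,\dots$ be the block projectors of $E_e$, and put $Q=\sum_\ell\ell\,\Pi_\ell$. There is a unique $Y_e$ with
$$\Lambda a'(Y_e)=\Lambda(Q\otimes I). \tag{7}$$
Since $g_v,g_w$ are graded, $Q_v\psi=Q_w\psi$. Applying (6) to $a(Y_e)-Q$ and $a'(Y_e)-Q$ shows that both are $O(\epsilon)$.

Let $P_\ell$ be the spectral projector of $Y_e$ for the disk $|z-\ell|<1/2$. The resolvent formula gives
$$a(P_\ell)=\Pi_\ell+O(\epsilon),\qquad a'(P_\ell)=\Pi_\ell+O(\epsilon).$$
The $P_\ell$ sum to $I$ and have the same ranks as the $\Pi_\ell$. Hence $P_\ell=S_e\Pi_\ell S_e^{-1}$ for one invertible $S_e$.

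Replace $\gamma_v$ by $\gamma_vS_e$ and $\gamma_w$ by $\gamma_wS_e^{-\top}$, which preserves $\phi$. Do this at every edge. Operators on different edges commute, so every block projector $\Pi$ of every $H_v$ now satisfies
$$\gamma_v\Pi\gamma_v^{-1}=\Pi+O(\epsilon). \tag{8}$$

**Step 3: probes for the approximating network.** Extend each probe $f$ at $v$ by $\langle1|$ on the idle factors, and let $\Pi_f$ project onto its block. The covector $fg_v^{-1}$ is supported on that block and has norm at most one. Round it, with error at most $\epsilon$, to a covector $\xi_f$ on a grid in $\mathbb Q(\mathrm i)$ determined by $\epsilon$. Define
$$\hat f=\xi_f\gamma_v\Pi_f.$$
Then $\hat f$ vanishes exactly outside the block of $f$, and (8) gives
$$\hat f\gamma_v^{-1}=fg_v^{-1}+O(\epsilon). \tag{9}$$
At relays put $\hat\omega=\sum_B\hat\omega_B$.

**Step 4: the realization.** Contracting probes at $t_i,t_i'$ with $\omega$ at all relays of cell $i$ gives an operator $\mathcal K_{i-1}\to\mathcal K_i$. The hatted probes give an operator between the same blocks. Let $|*\rangle=|D\rangle\otimes|D\rangle$, which spans a block fixed by every $\mathbf G_i$. At an outer port, let $|*\rangle=1$. For $j\in\{1,2\}$ we make the following definitions.

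- The free probes of cell $i$ from $*$ to $(x,j)$ give $(|x\rangle\otimes G_{i,x}|j\rangle)\langle*|$. Their hatted versions define a matrix $\hat G_{i,x}$ in place of $G_{i,x}$.
- The free probes of cell $i+1$ from $(x,j)$ to $*$ give $|*\rangle(\langle x|\otimes\langle j|G_{i,x}^{-1})$. Their hatted versions define $\hat R_{i,x}$ in place of $G_{i,x}^{-1}$.
- The hatted move probes give a scalar multiple of $|x'\rangle\langle x|\otimes(\hat A_{i,m}\oplus0)$, where $\hat A_{i,m}$ is the product of the hatted $2\times2$ matrices along the frame rail. It does not depend on $x,x'$, since the move probe at $t_i'$ does not. All other vertices contribute scalars.

Take two consecutive cells with the probes $*\to(x,j)$ and $(x,j')\to*$. Alternatively, take three consecutive cells with $*\to(x,j)$, a move from $x$ to $x'$, and $(x',j')\to*$. At their vertices apply $fg_v^{-1}$ to $\psi$ and $\hat f\gamma_v^{-1}$ to $\phi$.

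Every edge leaving these cells is pinned to a one-dimensional block independent of $j,j'$. The results are therefore $M_{j'j}\Psi$ and $\hat M_{j'j}\Phi$, for vectors $\Psi,\Phi$ independent of $j,j'$. The matrix $M$ is either $I$ or the right side of (1) scaled to Frobenius norm one. By (5), $\|\Psi\|\ge c$, since only boundedly many cells and pairs have been removed or pinned.

By (9), $\hat M_{j'j}\Phi=M_{j'j}\Psi+O(\epsilon)$. Taking the inner product with $\Psi$ gives $\hat M\approx_{O(\epsilon)}M$. Explicitly,
$$\hat R_{i,x}\hat G_{i,x}\approx_{O(\epsilon)}I,\qquad\hat R_{i,x'}\hat A_{i,m}\hat G_{i-1,x}\approx_{O(\epsilon)}G_{i,x'}^{-1}A_{i,m}G_{i-1,x}.$$
The first relation shows that $\hat G_{i,x}$ is invertible and that $\hat R_{i,x}\propto(I+O(\epsilon))\hat G_{i,x}^{-1}$. The second then gives (1) with $\eta=O(\epsilon)$.

**Step 5: the cross-ratio is algebraic.** The number $Z_i$ is computed from the hatted probes of cell $i$. Let $y$ list the real and imaginary parts of the entries of $U$ in this cell and the adjacent rectangles. Repeat coordinates if necessary so that there are $K=O(1)$ of them.

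Now let $y$ range over $\mathbb C^K$, keeping the rounded $\Lambda$ and $\xi_f$ fixed. Let $\mathcal V$ be the set of pairs $(y,z)$ such that:

1. the relevant $\gamma_v$ are invertible, and (7) has a unique solution at every edge meeting the cell;
2. there are invertible $S_e$ for which each $S_e\Pi_\ell S_e^{-1}$ is a polynomial in $Y_e$, and for which the formulas of Steps 3 and 4 give a defined cross-ratio equal to $z$.

By Chevalley's theorem, $\mathcal V$ is constructible over $\mathbb Q(\mathrm i)$. It contains our pair $(y,Z_i)$.

At most $2^{\dim E_e}$ idempotents are polynomials in $Y_e$. Once they are chosen, $S_e$ is determined up to a graded matrix. Such a change cancels on internal edges. On the other edges, it multiplies the vectors $\hat G_{i,x}|1\rangle$ by nonzero scalars and by one common invertible matrix, so the cross-ratio is unchanged. Each fiber of $\mathcal V$ therefore has at most $\Delta$ points, where $\Delta$ depends on $d,T$ and not on $\epsilon$.

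For fixed $\epsilon$ only finitely many sets $\mathcal V$ occur, since there are finitely many local shapes and finitely many rounded coefficients. Lemma 3 supplies $\mathcal P_\epsilon$. This proves (b).

For (c), use the doubled network for $\psi\otimes\bar\psi$, with matrices $g_v\otimes\bar g_v$ and product blocks. Lemma 2 holds with $\xi\otimes\bar\xi$, because reduced operators take tensor products. Use the probes $f\otimes\overline{f_v^*}$. Here $f_v^*$ is the free probe from $*$ to $*$ at $t_i,t_i'$, and is the matching $\omega_B$ at a relay. These pin the second layer to one-dimensional blocks, and they contract to $|*\rangle\langle*|$ in every cell. Steps 1–5 then apply unchanged. ∎

## Appendix C. Proof of Theorem 7

We use the following bound [11, Theorem 4]. Suppose a nonempty subset of $\mathbb R^k$ is defined by $s$ polynomial equations and weak inequalities of degree at most $g\ge2$, with integer coefficients of at most $\tau$ bits. Then it contains a point of norm at most $2^{(\tau+\log s)g^{O(k)}}$.

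Normalize $u^\star$, and let $\epsilon'$ be a power of two in $[\epsilon/16,\epsilon/8]$. Round $u^\star$ to a dyadic vector $w$ with $\|w-u^\star\|\le\epsilon'$. The set
$$\{U:\|[U]-w\|^2\le\epsilon'^2\}$$
is nonempty. It is defined by one inequality of degree $2n$ in $O(n)$ real variables, with coefficients of $O(n+\log(1/\epsilon))$ bits. Its points satisfy $\|[U]\|\ge1/2$ and $\operatorname{dist}([U],u^\star)\le\epsilon/2$. One of them therefore has $\log\kappa(U)\le2^{O(n\log n)}\log(1/\epsilon)$. Apply Lemma 1 with accuracy $\epsilon/2$; its rounding at most doubles $\kappa$.

For fixed $q$, the state $u^\star$ is an MPS of bounded bond dimension over the columns. Obtain $w$ by rounding its canonical factors to $O(\log(n/\epsilon))$ bits. The inner products in $\|[U]-w\|^2$ are products of transfer matrices of bounded size. Introduce their partial products as new variables. The system now has $O(n)$ variables and equations, all of bounded degree, and the same argument gives $2^{O(n)}\log(1/\epsilon)$. ∎

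## Appendix D. Auxiliary Materials

**Lemma 3.** *Let $\mathcal V\subset\mathbb C^K\times\mathbb C$ be constructible over $\mathbb Q(\mathrm i)$, with at most $\Delta$ points above each $y$. There is a finite set of polynomials $P\in\mathbb Z[\mathrm i][y,z]$, of degree at most $\Delta$ in $z$, such that every $(y,z)\in\mathcal V$ satisfies $P(y,z)=0$ and $P(y,\cdot)\not\equiv0$ for one of them.*

*Proof.* Automorphisms of $\mathbb C$ fixing $\mathbb Q(\mathrm i)(y)$ permute the fiber above $y$. Thus $z$ has degree at most $\Delta$ over this field, and a suitable $P$ exists for each point. The corresponding countably many constructible sets cover $\mathcal V$. An irreducible complex variety is not a countable union of proper subvarieties. So one of these sets contains a dense open subset of any given component of $\mathcal V$, and Noetherian induction gives a finite subcover. ∎

**Lemma 4** (Liouville's inequality with free exponents). *Let $\zeta$ be a root of unity of degree greater than $\Delta$ over $\mathbb Q(\mathrm i)$. Let $P\in\mathbb Z[\mathrm i][y,z]$ have degree at most $\Delta$ in $z$. Suppose the coordinates of $y$ have length at most $b\ge1$, and $z$ is a root of $P(y,\cdot)\not\equiv0$. Then $|z-\zeta|\ge2^{-Cb}$, where $C$ depends only on $P$ and $\zeta$.*

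*Proof.* After clearing denominators, the coefficient vector of $P(y,\cdot)$ is
$$\pi=\sum_j2^{e_j}a_j\ne0,\qquad a_j\in\mathbb Z[\mathrm i]^{\Delta+1},\qquad\|a_j\|\le2^B,$$
with boundedly many terms and $1\le B=O(b)$. Put $\ell(a)=\sum_ka^{(k)}\zeta^k$. For $a_j\ne0$, the number $\ell(a_j)$ is a nonzero algebraic integer whose conjugates are $O(2^B)$. Its field norm has modulus at least one, so $|\ell(a_j)|\ge2^{-O(B)}$.

Discard zero terms and order the exponents as $e_1\ge e_2\ge\cdots$. Suppose only one term remains, or $e_1-e_2\ge C_1B$ for a large constant $C_1$. Then the first term dominates both $\pi$ and $\ell(\pi)$, and $|\ell(\pi)|\ge2^{-O(B)}\|\pi\|$. Otherwise merge the first two terms into one with exponent $e_2$, which multiplies $B$ by at most a constant, and repeat.

There are boundedly many merges, so $|\ell(\pi)|\ge2^{-O(b)}\|\pi\|$. If $|z-\zeta|\le1$, then $|\ell(\pi)|=O(\|\pi\|\,|z-\zeta|)$ because $z$ is a root. The claim follows. ∎
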